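\documentclass{article}
\usepackage[margin=1.5cm, includefoot, footskip=30pt]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}

\title{Breaking the Cooperation Ceiling: Unequal Returns and an Extrinsic Escape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every defector earns more than every cooperator, a population which learns
by Fermi imitation with unbiased mutation cooperates at most half of the time.
This cooperation ceiling, due to Foster, Knight and Krapohl, covers the
well-mixed linear public goods game with arbitrary contributions and a common
return. We show that no ceiling below one holds once the return depends on the
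recipient. For large \(N\) and mutation rates of order \(1/N\), we construct
games with very unequal contributions in which defection is strictly dominant
for all \(N\) players, yet each cooperates with stationary probability as close
to one as desired. If payoffs include a suitable, arbitrarily small fraction of
each player's endowment, the returns can be arbitrarily close to equal at a
fixed \(N\). We also give examples with no endowment, using widely spread
returns, and with the full endowment, using returns whose ratios are arbitrarily
close to one and a mutation rate which is a large enough multiple of \(1/N\).
Such examples need rare mutation: at mutation rate \(\mu\), the abundance of
cooperation is at most \(\frac12+\frac{2}{\mu}(\log N/N)^{1/3}\) for all
returns, contributions and choice intensities.
\end{abstract}

\section{Introduction}

People who share a public good seldom pay the same amount for it, and seldom
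gain the same amount from it. The linear public goods game can describe both
kinds of inequality: players may hold different endowments~\cite{hauser}, and
they may receive different returns from the common pool~\cite{fisher}. As long
as nobody recovers the whole of their own contribution, defection remains a
strictly dominant action. We ask whether inequality alone can lead a well-mixed
population of imitators to cooperate in such a game.

The known results suggest that it cannot. For identical players in a symmetric
\(2\times2\) game, Antal, Nowak and Traulsen~\cite{antal} show that the more
abundant strategy under Fermi imitation dynamics~\cite{szabo} depends on neither
the mutation rate nor the intensity of selection. Foster, Knight and
Krapohl~\cite{ceiling} treat heterogeneous players. They prove that the abundance
of cooperation \(p_C\) is at most \(\frac12\) whenever every defector earns more
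than every cooperator. Their theorem holds for all neutrally monotone
\emph{purely extrinsic} dynamics, a class of imitation rules which includes
Fermi imitation and the Moran process. It applies to the public goods game with
any contributions and any common return \(r\). They exceed this ceiling by
turning to \emph{intrinsic} rules, such as introspection~\cite{couto}, and taking
\(r>N\), and they name heterogeneous returns as a subject for further work.

A heterogeneous return can be attached to the contributor or to the recipient.
In the first case, studied in~\cite{additive}, the pool is still shared equally
and the ceiling theorem applies unchanged. We study the second case. A
cooperator with a high return may then earn more than a defector with a low one,
although the same player would earn still more by defecting.

Dominated strategies are known to prosper under imitation or selection when
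something further is added to the model. Examples include population
structure~\cite{mcavoy}, a population size which grows with
cooperation~\cite{constable}, payoff shocks whose variance depends on the
strategy~\cite{imhof}, and a sampling of role models which favours rare or
frequent strategies~\cite{viossat}. We keep a single linear public good, a fixed
population, deterministic payoffs and uniformly sampled role models. We are not
aware of an earlier example in this setting in which a strictly dominated
cooperative action has abundance above \(\frac12\).

Our results are of three kinds. First, we show that the ceiling is unstable. For
a mutation rate of order \(1/N\) and a large fixed \(N\), an arbitrarily small
change in the returns and in the weight given to endowments allows almost full
cooperation, for suitably chosen contributions (Theorem~\ref{thm:escape}).
Second, we obtain almost full cooperation in both standard forms of the game.
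Without endowments we use widely spread returns (Theorem~\ref{thm:none}). With
endowments the ratios of the returns can be arbitrarily close to one, provided
that the mutation rate is a large enough multiple of \(1/N\)
(Theorem~\ref{thm:full}). Third, we prove that the ceiling does extend to unequal
returns in three weaker forms: asymptotically in \(N\) at a fixed mutation rate,
at weak selection in any given dilemma, and approximately for the Moran process
with nearly equal returns (Theorems~\ref{thm:fixed}--\ref{thm:moran}). Our
examples use very large populations and very unequal contributions. Their purpose
is to mark the limit of any general theorem.

Section~\ref{sec:model} sets out the game and the dynamic.
Section~\ref{sec:core} finds the steady state of a large population in which a
fixed number of players supply the public good. Section~\ref{sec:escape} uses
this to construct the examples, and Section~\ref{sec:robust} proves the upper
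bounds.

\section{The public goods game with unequal returns}
\label{sec:model}

\subsection{States and payoffs}

There are \(N\geq2\) players. A state is a vector \(\ba\in\{0,1\}^N\), where
\(a_i=1\) means that player \(i\) cooperates. Player \(i\) has a
\emph{contribution} \(\alpha_i\geq0\) and a \emph{return} \(r_i\), and receives
\begin{equation}
    \pi_i(\ba)=\tau\alpha_i+\frac{r_i}{N}W(\ba)-\alpha_ia_i,
    \qquad W(\ba)=\sum_{j=1}^N\alpha_ja_j.
    \label{eq:payoff}
\end{equation}
The \emph{endowment weight} \(\tau\in[0,1]\) joins two usual conventions. The
value \(\tau=0\) is the one used in~\cite{ceiling}. At \(\tau=1\) each player
holds an endowment \(\alpha_i\), which counts towards their payoff unless they
contribute it, as in~\cite{hauser}. The value of \(\tau\) has no effect on any
player's incentives.

\begin{definition}[Public goods dilemma]
    The game~\eqref{eq:payoff} is a \emph{public goods dilemma} if
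    \(\alpha_i>0\) and \(1<r_i<N\) for every \(i\).
\end{definition}

In a dilemma, a switch to cooperation always raises the total payoff, and always
costs the player who makes it \(\alpha_i(1-r_i/N)>0\).

\subsection{Fermi imitation dynamics and mutation}

Let \(\phi(x)=1/(1+e^x)\), and fix a choice intensity \(\beta>0\) and a mutation
rate \(\mu\in(0,\frac12)\). At each step a uniformly chosen player \(i\) revises
their action. They mutate to each of the two actions with probability \(\mu\).
Otherwise they sample \(j\neq i\) uniformly, and copy \(a_j\) with probability
\(\phi(\beta(\pi_i(\ba)-\pi_j(\ba)))\). This chain has a unique steady state, and
\(p_C\) is the mean fraction of cooperators in it.

We measure mutation by
\[
    \theta=\frac{\mu(N-1)}{1-2\mu},
    \qquad\text{so that}\qquad \mu=\frac{\theta}{N-1+2\theta}.
\]
The transition matrix is \(I+\frac{1-2\mu}{N(N-1)}\G\), where \(\G\) generates the
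continuous-time chain in which player \(i\) changes action at rate
\begin{equation}
    \theta+\sum_{j:\,a_j\neq a_i}\phi\bigl(\beta(\pi_i(\ba)-\pi_j(\ba))\bigr).
    \label{eq:rate}
\end{equation}
Hence \(\E[\G\psi]=0\) in the steady state, for every function \(\psi\). Scaling
all contributions has the same effect as scaling \(\beta\), so we set \(\beta=1\)
in the proofs, except in that of Theorem~\ref{thm:weak}.

If all returns are equal, a defector \(j\) earns
\(\tau\alpha_j+(1-\tau)\alpha_i\) more than a cooperator \(i\). For positive
contributions and every \(\tau\in[0,1]\), the ceiling
theorem~\cite[Theorem~4]{ceiling} therefore gives \(p_C\leq\frac12\).

\section{A finite core in a large population}
\label{sec:core}

In our examples a fixed set \(E\) of players supplies the public good. The other
\(n=N-|E|\) players are \emph{bystanders}, who have contribution zero and a
common return \(r_0\). The steady state at a given \(N\) is continuous in the
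contributions. Any strict inequality for the cooperation probabilities therefore
survives when the bystanders are given a small positive contribution, and we do
this at the end of each construction.

\subsection{The limiting steady state}

Write \(\bs\in\{0,1\}^E\) for the actions in \(E\), \(|\bs|\) for the number of
cooperators among them, and \(y\) for the fraction of bystanders who cooperate.
All bystanders have the same payoff, and player \(i\in E\) exceeds it by
\[
    h_i(\bs)=\tau\alpha_i+\frac{r_i-r_0}{N}W-\alpha_is_i.
\]

\begin{definition}[Core chain]
    A sequence of such games with \(N\to\infty\) has \emph{core} \(E\) if all the
    limits \(c_i(\bs)=\lim\phi(h_i(\bs))\) exist. Its \emph{core chain} \(Q_y\)
    is the continuous-time chain on \(\{0,1\}^E\) in which \(i\) changes action
    at rate \(c_i(\bs)\,|s_i-y|\).
\end{definition}

The core changes much faster than \(y\) does. The next lemma applies the
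classical method of stochastic averaging~\cite{kurtz} to this situation. We prove
it directly for steady states.

\begin{lemma}\label{lem:average}
    Fix \(\theta>0\), and take a sequence of games with core \(E\). Suppose that
    \(Q_y\) is irreducible for \(0<y<1\), with stationary distribution
    \(\sigma_y\), and put \(M(y)=\E_{\sigma_y}|\bs|-|E|y\). Then the steady-state
    law of \((y,\bs)\) converges weakly to \(v(y)\,dy\,\sigma_y(\bs)\), where
    \(v\) is the probability density on \((0,1)\) given by
    \begin{equation}
        v(y)\propto\bigl(y(1-y)\bigr)^{2\theta-1}
        \exp\left(2\int_{1/2}^y\frac{M(x)}{x(1-x)}\,dx\right).
        \label{eq:density}
    \end{equation}
\end{lemma}

\begin{proof}
    By compactness it is enough to identify an arbitrary subsequential limit
    \(\nu\). Since \(\phi(-x)=1-\phi(x)\), the fraction \(y\) rises and falls by
    \(1/n\) at the respective rates
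    \[
        n(1-y)\Bigl[\frac{ny}{2}+\theta+\sum_{i\in E}(1-\phi(h_i))s_i\Bigr],
        \qquad
        ny\Bigl[\frac{n(1-y)}{2}+\theta+\sum_{i\in E}(1-\phi(h_i))(1-s_i)\Bigr].
    \]
    Player \(i\in E\) changes action at rate \(n\phi(h_i)|s_i-y|+O(1)\).

    \medskip
    \noindent\textit{Step 1: the law of \(\bs\) given \(y\).}

    Let \(\psi(y,\bs)\) be \(C^2\) in \(y\). By Taylor's theorem the jumps of
    \(y\) contribute \(O(1)\) to \(\G\psi\), so \(\G\psi/n\to Q_y\psi\)
    uniformly, and \(\int Q_y\psi\,d\nu=0\). Take \(\psi\) to be a function of
    \(y\) times the indicator of a core state. This shows that, for almost every
    \(y\) under \(\nu\), the conditional law of \(\bs\) is stationary for
    \(Q_y\). When \(0<y<1\) it is therefore \(\sigma_y\).

    \medskip
    \noindent\textit{Step 2: there is no mass at \(y=0\) or \(y=1\).}

    Let \(\psi\) depend on \(y\) alone, with \(\psi'=g\in C^1[0,1]\). Taylor's
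    theorem and \(\E[\G\psi]=0\) give
    \begin{equation}
        \int\Bigl[\tfrac12y(1-y)g'(y)+b(y,\bs)g(y)\Bigr]d\nu=0,
        \qquad
        b(y,\bs)=\theta(1-2y)+\sum_{i\in E}(1-c_i(\bs))(s_i-y).
        \label{eq:weak}
    \end{equation}
    Take \(g(y)=(1-y)^l\) and let \(l\to\infty\). Bounded convergence gives
    \(\int_{\{y=0\}}b\,d\nu=0\). As \(b(0,\bs)\geq\theta\), we have
    \(\nu(y=0)=0\). In the same way, \(g(y)=y^l\) and \(b(1,\bs)\leq-\theta\)
    give \(\nu(y=1)=0\).

    \medskip
    \noindent\textit{Step 3: the law of \(y\).}

    We have \(Q_ys_i=c_i(\bs)(y-s_i)\), so this quantity has mean zero under
    \(\sigma_y\). The mean of \(b\) under \(\sigma_y\) is thus
    \(\theta(1-2y)+M(y)\). By~\eqref{eq:weak}, the marginal \(v\) of \(y\)
    satisfies
    \[
        \tfrac12\bigl(y(1-y)v\bigr)'=\bigl(\theta(1-2y)+M(y)\bigr)v
    \]
    in the sense of distributions on \((0,1)\). The function \(M\) is rational
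    and bounded there, hence smooth. An integrating factor now shows that every
    solution is a multiple of~\eqref{eq:density}, and Step 2 fixes the multiple.
\end{proof}

The density is simplest when there are weights \(w(\bs)\), independent of \(y\),
such that
\begin{equation}
    \sigma_y(\bs)=\frac{w(\bs)\,y^{|\bs|}(1-y)^{|E|-|\bs|}}{Z(y)},
    \label{eq:weights}
\end{equation}
where \(Z(y)\) normalises. Differentiating \(Z\) gives \(M=y(1-y)Z'/Z\), and so
\begin{equation}
    v(y)\propto\bigl(y(1-y)\bigr)^{2\theta-1}Z(y)^2.
    \label{eq:Z}
\end{equation}
Our aim is to make \(Z(y)\) nearly proportional to \(y^m\) for a large integer
\(m\). Then \(v\) is nearly the \(\mathrm{Beta}(2\theta+2m,2\theta)\) density,
whose mean is
\[
    p_m=\frac{\theta+m}{2\theta+m}\longrightarrow1\qquad(m\to\infty).
\]
This is the effect that \(m\) zealots, who never change action, would have on a
noisy voter model~\cite{khalil}. We must produce it with players who all follow
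the Fermi rule.

\subsection{Leaders and followers}

Each of our cores has \(m\) \emph{leaders}, with contribution \(\alpha_L\) and
return \(r_0+\delta N\), and \(K\) \emph{followers}, with contribution
\(\alpha_F\) and return \(r_0-\gamma N\). Here \(0<\delta<1\) and \(\gamma>0\).
Payoff differences do not depend on \(r_0\). We write \((k,j)\) for the numbers of
cooperating leaders and followers. By symmetry, a bystander, a leader and a
follower cooperate with probabilities \(\E[y]\), \(\E[k]/m\) and \(\E[j]/K\).

Suppose that the \emph{other} players contribute a total of \(W\). For a defecting
leader and a cooperating leader, the values of \(\phi(h_i)\) are
\begin{equation}
    L^+(W)=\phi(\tau\alpha_L+\delta W),\qquad
    L^-(W)=\phi\bigl((\tau-1+\delta)\alpha_L+\delta W\bigr).
    \label{eq:L}
\end{equation}
For a defecting follower and a cooperating follower they are
\begin{equation}
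    F^+(W)=\phi(\tau\alpha_F-\gamma W),\qquad
    F^-(W)=\phi\bigl((\tau-1-\gamma)\alpha_F-\gamma W\bigr)\geq\tfrac12.
    \label{eq:F}
\end{equation}
A large pool makes the leaders too rich to copy the bystanders, and it makes the
followers poor enough to copy them readily.

\section{The extrinsic escape}
\label{sec:escape}

\subsection{Almost equal returns}

Our first example has returns and endowment weight arbitrarily close to those
of the game in~\cite{ceiling}. The population size does not depend on how close
they are.

\begin{framed}
\begin{theorem}[Extrinsic escape]\label{thm:escape}
    For every \(\theta>0\) and \(p<1\) there is an \(N_0\) with the following
    property. Let \(N\geq N_0\), \(1<r<N\), \(\beta>0\) and \(\eta>0\). Then there
    is an \(N\)-player public goods dilemma with
    \[
        \max_i|r_i-r|\leq\eta\qquad\text{and}\qquad0<\tau\leq\eta
    \]
    in which, under Fermi imitation dynamics with \(\mu=\theta/(N-1+2\theta)\),
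    every player cooperates with steady-state probability greater than \(p\).
\end{theorem}
\end{framed}

\begin{proof}
    Choose \(m\geq1\) with \(p_m>p\). For an integer \(K\geq1\) and a scale
    \(\Lambda\), set
    \[
        \alpha_L=\Lambda,\qquad\alpha_F=\Lambda^4,\qquad
        \delta=\Lambda^{-2},\qquad\gamma=K\Lambda^{-1},\qquad\tau=mK\Lambda^{-4}.
    \]

    \noindent\textit{Step 1: the core chain as \(\Lambda\to\infty\).}

    At \(W=k\Lambda+j\Lambda^4\), the quantities~\eqref{eq:L} and~\eqref{eq:F}
    have the following limits:
    \[
    \begin{array}{c|cccc}
                & L^+ & L^- & F^+ & F^- \\ \hline
        j=0     & 1/2 & 1 & \phi(K(m-k)) & 1 \\
        j\geq1  & 0 & 0 & 1 & 1
    \end{array}
    \]
    The resulting core chain is irreducible for \(0<y<1\). Indeed, any state is
    reached from full defection by switching first its leaders and then its
    followers, and this path can be reversed. The chain satisfies detailed
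    balance with respect to~\eqref{eq:weights}, with
    \[
        w(k,0)=2^{-k},\qquad w(k,j)=2^{-k}\phi(K(m-k))\quad(j\geq1).
    \]
    Lemma~\ref{lem:average} and~\eqref{eq:Z} therefore apply along every sequence
    in which \(N\) and \(\Lambda\) both tend to infinity.

    \medskip
    \noindent\textit{Step 2: the choice of \(K\).}

    The value \(Z(y)\) is the mean of \(w(k,j)\) for independent
    \(k\sim\mathrm{Bin}(m,y)\) and \(j\sim\mathrm{Bin}(K,y)\). Fix \(0<y<1\) and
    let \(K\to\infty\). The binomial probability of \(j=0\) tends to zero, and
    \(w(k,j)\to2^{-m-1}\mathbf{1}_{k=m}\) uniformly over \(j\geq1\). Hence
    \(Z(y)\to2^{-m-1}y^m\), \(\E_{\sigma_y}[k]/m\to1\) and
    \(\E_{\sigma_y}[j]/K\to y\).

    Since \(Z\leq1\), dominated convergence shows that~\eqref{eq:Z} tends in
    \(L^1\) to the \(\mathrm{Beta}(2\theta+2m,2\theta)\) density. The limiting
    cooperation probabilities thus tend to \(1\) for leaders, and to \(p_m\) for
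    followers and bystanders. Fix \(K\) so that all three exceed \(p\).

    \medskip
    \noindent\textit{Step 3: the finite game.}

    The convergence in Step 1 holds along every sequence, so there is an
    \(N_0\) such that all players cooperate with probability greater than \(p\)
    whenever \(N\geq N_0\) and \(\Lambda\geq N_0\). Given \(N\), \(r\) and
    \(\eta\), put \(r_0=r\). Take \(\Lambda\geq N_0\) so large that
    \(\delta N\), \(\gamma N\) and \(\tau\) are all less than
    \(\min(\eta,r-1,N-r,1)\). Finally, give the bystanders a small positive
    contribution.
\end{proof}

The table in Step 1 describes the mechanism. While no follower contributes, the
leaders keep changing their actions. Each follower's small income holds them
above the bystanders until every leader contributes, and only then do the
followers begin to copy. Their much larger contributions make the leaders the
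richest players, and so hold the leaders in place. The population is thus far
more likely to be held in a state where all leaders cooperate than in any other,
and the bystanders copy what they see there.

The contributions in Theorem~\ref{thm:escape} depend on \(\eta\), as continuity
requires. What jumps is the supremum of \(p_C\) over contributions: it is
\(\frac12\) for equal returns, and exceeds \(p\) arbitrarily nearby. Introspection
dynamics does not escape in any of these games. There player \(i\) cooperates with
probability
\(\mu+(1-2\mu)\phi(\beta\alpha_i(1-r_i/N))\)~\cite[Theorem~1]{additive}, which is
less than \(\frac12\) in every dilemma.

\subsection{Nearly reversible cores}

Theorem~\ref{thm:escape} uses the freedom to choose \(\tau\). To treat
\(\tau=0\) and \(\tau=1\) we need cores which satisfy detailed balance only
approximately. Let the parameters \(K,\alpha_L,\alpha_F,\delta,\gamma,\tau\) be
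independent of \(N\), so that Lemma~\ref{lem:average} applies with the
rates~\eqref{eq:L} and~\eqref{eq:F}. Put \(\lambda=L^+/L^-\) and
\(\kappa=F^+/F^-\), both of which are at most one. For \(0\leq k\leq m\) and all
\(j\geq0\), define
\[
    w(k,j)=\prod_{i=0}^{k-1}\lambda(i\alpha_L)
           \prod_{l=0}^{j-1}\kappa(k\alpha_L+l\alpha_F),
    \qquad w_k=\lim_{j\to\infty}w(k,j),
    \qquad \xi=e^{\gamma\alpha_L-\delta\alpha_F}.
\]

\begin{lemma}\label{lem:near}
    Fix \(m\geq1\) and \(\theta>0\). Suppose that the other parameters depend on
    an index \(q\), and that as \(q\to\infty\):
    \begin{enumerate}
        \item[(i)] \((1-\tau-\delta)\alpha_L\leq1\), \(K\to\infty\) and
        \(K^4\xi\to0\);
        \item[(ii)] \(K^\theta w_m^2\to\infty\);
        \item[(iii)] \(w_k/w_m\to0\) for \(k<m\), and
        \(w(k,\lfloor\sqrt K/2\rfloor)/w_k\to1\) for \(k\leq m\).
    \end{enumerate}
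    Let first \(N\to\infty\) and then \(q\to\infty\). The cooperation probability
    tends to \(1\) for leaders, and to \(p_m\) for followers and bystanders.
\end{lemma}

\begin{proof}
    Implied constants depend only on \(m\) and \(\theta\), and we may assume that
    \(K^2\xi\leq\frac12\). Regard \(\sigma_y\) as a law on the pairs \((k,j)\),
    and compare it with the probability distribution
    \[
        \tilde\sigma_y(k,j)=\frac{w(k,j)}{Z(y)}\binom mk\binom Kj
        y^{k+j}(1-y)^{m+K-k-j}.
    \]
    Here \(Z\leq1\) and \(Z(0)=1\).

    \medskip
    \noindent\textit{Step 1: \(\sigma_y=(1+O(K^2\xi))\,\tilde\sigma_y\), uniformly
    over states and over \(0<y\leq1-1/K\).}

    Put \(\chi=\sigma_y/\tilde\sigma_y\), \(\bar\chi=\max\chi\) and
    \(B_k(j)=\tilde\sigma_y(k,j)/\tilde\sigma_y(k,0)\). We have \(y/(1-y)\leq K\).
    Also \(|(\log\kappa)'|\leq\gamma\), because \(-1<(\log\phi)'<0\). Hence
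    \begin{equation}
        B_k(j+1)\leq K^2B_k(j),\qquad
        e^{-\gamma\alpha_Lj}\leq\frac{B_{k+1}(j)}{B_k(j)}\leq e^{\gamma\alpha_Lj}.
        \label{eq:B}
    \end{equation}

    The law \(\tilde\sigma_y\) satisfies detailed balance for all moves of
    followers, and for moves of leaders at \(j=0\). Let \(\Phi_k\) be its
    probability flow in either direction between \((k,0)\) and \((k+1,0)\). Then
    \(\Phi_k\leq m\min\{\tilde\sigma_y(k,0),\tilde\sigma_y(k+1,0)\}\). Under
    \(\sigma_y\), the flows from \((k,j)\) to \((k+1,j)\) and back are
    \[
        \chi(k,j)\,\Phi_kB_k(j)\frac{L^+(k\alpha_L+j\alpha_F)}{L^+(k\alpha_L)}
        \qquad\text{and}\qquad
        \chi(k+1,j)\,\Phi_kB_{k+1}(j)\frac{L^-(k\alpha_L+j\alpha_F)}{L^-(k\alpha_L)}.
    \]
    Call their difference \(J_k(j)\), and put \(J_{-1}=J_m=0\). For \(x\geq-1\) and
    \(t\geq0\) we have \(\phi(x+t)/\phi(x)\leq(1+e^{-x})e^{-t}\leq4e^{-t}\). By
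    (i) this applies to both fractions above, and~\eqref{eq:B} gives
    \begin{equation}
        |J_k(j)|\leq4\bar\chi\,\Phi_k\min\{B_k(j),B_{k+1}(j)\}\,\xi^j.
        \label{eq:J}
    \end{equation}

    The net stationary flow out of any set of states is zero. For the set with at
    most \(k\) cooperating leaders, this says that \(\sum_jJ_k(j)=0\), and so
    \[
        |\chi(k,0)-\chi(k+1,0)|=\frac{|J_k(0)|}{\Phi_k}
        \leq4\bar\chi\sum_{j\geq1}(K^2\xi)^j\leq8\bar\chi K^2\xi.
    \]
    Next take the set \(\{(k,l):l\geq j\}\), where \(j\geq1\). The rate from
    \((k,j)\) to \((k,j-1)\) is at least \((1-y)/2\geq1/(2K)\). By~\eqref{eq:J}
    and~\eqref{eq:B},
    \begin{align*}
        \frac{\tilde\sigma_y(k,j)}{2K}\,|\chi(k,j-1)-\chi(k,j)|
        &\leq\sum_{l\geq j}\bigl(|J_k(l)|+|J_{k-1}(l)|\bigr)\\
        &\leq8m\bar\chi\sum_{l\geq j}\tilde\sigma_y(k,l)\,\xi^l
        \leq16m\bar\chi\,\tilde\sigma_y(k,j)\,\xi^j.
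    \end{align*}
    Summing these differences, any two values of \(\chi\) differ by
    \(O(\bar\chi K^2\xi)\). As \(\chi\) has mean one under \(\tilde\sigma_y\), it
    follows that \(\bar\chi\leq2\) for large \(q\), and that
    \(\chi=1+O(K^2\xi)\).

    \medskip
    \noindent\textit{Step 2: comparison with \(Z\).}

    The mean of \(k+j\) under \(\tilde\sigma_y\) is \(y(1-y)Z'/Z+(m+K)y\). For
    \(0<y\leq1-1/K\), Step 1 therefore gives
    \[
        \left|\frac{M(y)}{y(1-y)}-\frac{Z'(y)}{Z(y)}\right|
        \leq O(K^2\xi)\left(\frac{Z'(y)}{Z(y)}+\frac{m+K}{1-y}\right).
    \]
    The integral of the last bracket from \(0\) to \(y\) is at most
    \((m+K)\log K\). By (i),
    \[
        \hat Z(y):=\exp\left(\int_0^y\frac{M(x)}{x(1-x)}\,dx\right)=(1+o(1))Z(y)
    \]
    uniformly on \((0,1-1/K]\). For larger \(y\), the bound
    \(M(x)\leq(m+K)(1-x)\) gives
    \(\hat Z(y)\leq(1-1/K)^{-(m+K)}\hat Z(1-1/K)=O(Z(1-1/K))\).

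    \medskip
    \noindent\textit{Step 3: the limiting density.}

    Let \(y\geq K^{-1/2}\), and let \(k\sim\mathrm{Bin}(m,y)\) and
    \(j\sim\mathrm{Bin}(K,y)\) be independent. By Chernoff's bound,
    \(j<\sqrt K/2\) has probability at most \(e^{-\sqrt K/8}\), which is
    \(o(w_m)\) by (ii). Since \(w(k,j)\) is at most one and non-increasing in
    \(j\), condition (iii) gives
    \begin{equation}
        \E\left|\frac{w(k,j)}{w_m}-\mathbf{1}_{k=m}\right|\longrightarrow0
        \qquad\text{uniformly over }y\geq K^{-1/2}.
        \label{eq:L1}
    \end{equation}
    In particular \(Z(y)/w_m=y^m+o(1)\) on this range.

    By Lemma~\ref{lem:average}, \(v\) is proportional to
    \((y(1-y))^{2\theta-1}\hat Z(y)^2/w_m^2\). This function has integral
    \(O(K^{-\theta}w_m^{-2})=o(1)\) over \((0,K^{-1/2})\), and integral
    \(O(K^{-2\theta})\) over \((1-1/K,1)\). In between it equals
    \((y(1-y))^{2\theta-1}(y^{2m}+o(1))\). Thus \(v\) tends in \(L^1\) to the
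    \(\mathrm{Beta}(2\theta+2m,2\theta)\) density. For fixed \(0<y<1\), Step 1
    and~\eqref{eq:L1} give \(\E_{\sigma_y}[k]/m\to1\) and
    \(\E_{\sigma_y}[j]/K\to y\). Integrating against \(v\) completes the proof.
\end{proof}

\subsection{The two standard public goods games}

In each of the next two proofs we fix \(m\geq2\) with \(p_m>p\) and verify the
conditions of Lemma~\ref{lem:near}. The result then follows on fixing a large
\(q\), taking \(N\) large, and giving the bystanders a small positive
contribution.

\begin{theorem}[Escape without endowments]\label{thm:none}
    Let \(\theta>0\), \(\beta>0\) and \(p<1\). For every sufficiently large \(N\)
    there is a public goods dilemma with \(\tau=0\) in which, under Fermi
    imitation dynamics with \(\mu=\theta/(N-1+2\theta)\), every player cooperates
    with steady-state probability greater than \(p\).
\end{theorem}

\begin{proof}
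    For an integer \(q\geq2\), set
    \[
        \alpha_L=q^4,\qquad\alpha_F=q^3,\qquad\gamma=\frac{1}{3q^4},\qquad
        \delta=1-3\gamma,\qquad K=2^{q^2},\qquad r_0=2\gamma N.
    \]
    The three returns are \(\gamma N\), \(2\gamma N\) and \((1-\gamma)N\), which
    lie in \((1,N)\) for large \(N\). Condition (i) holds because
    \((1-\delta)\alpha_L=1\) and \(\xi\leq e^{1-q^3}\).

    We have \(\lambda(W)=\phi(\delta W)/\phi(\delta W-1)\in[e^{-1},1]\). Since
    \(\alpha_L=q\alpha_F\),
    \[
        w_k=\prod_{i=0}^{k-1}\lambda(i\alpha_L)\prod_{l\geq kq}\kappa_l,
        \qquad\text{where}\quad
        \kappa_l=\frac{\phi\bigl(-\frac{l}{3q}\bigr)}
                      {\phi\bigl(-q^3-\frac{l+1}{3q}\bigr)}
        \geq\exp\bigl(-e^{-l/(3q)}\bigr).
    \]
    Hence \(w_m\geq e^{-m-3q}\), which gives (ii). For \(l<mq\) and large \(q\) we
    have \(\kappa_l\leq\phi(-m/3)/\phi(-q^3)\leq c\), for a constant \(c<1\)
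    depending only on \(m\). So \(w_k/w_m\leq e^mc^q\to0\) for \(k<m\). Finally,
    \(1\leq w(k,j)/w_k\leq\exp\bigl(\sum_{l\geq j}e^{-l/(3q)}\bigr)\), which tends
    to one at \(j=\lfloor\sqrt K/2\rfloor\). This gives (iii).
\end{proof}

In that example the leaders recover almost all of their own contribution, and the
other players recover almost none. When endowments are counted in full, every
player can recover almost the same fraction \(\rho\).

\begin{theorem}[Escape with endowments]\label{thm:full}
    Let \(0<\rho<1\), let \(\ell\) be a positive integer with
    \(1/\ell<\min(\rho,1-\rho)\), and let \(\theta\geq9\ell(\ell+1)\). Let
    \(\beta>0\) and \(p<1\). For every sufficiently large \(N\) there is a public
    goods dilemma with \(\tau=1\) and \(\max_i|r_i/N-\rho|\leq1/\ell\) in which,
    under Fermi imitation dynamics with \(\mu=\theta/(N-1+2\theta)\), every player
    cooperates with steady-state probability greater than \(p\).
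\end{theorem}

\begin{proof}
    For \(q\geq1\), set
    \[
        \alpha_L=\frac{\ell q}{m},\qquad\alpha_F=\ell q,\qquad
        \gamma=\delta=\frac1\ell,\qquad K=\lceil e^{q/9}\rceil,\qquad r_0=\rho N.
    \]
    The returns lie in \((1,N)\) for large \(N\). Condition (i) holds because
    \(1-\tau-\delta<0\) and \(\xi=e^{q/m-q}\leq e^{-q/2}\).

    Write \(\asymp\) for equality up to positive factors bounded above and below
    independently of \(q\). For \(x\geq0\) we have \(\phi(x)\asymp e^{-x}\).
    Therefore
    \[
        \lambda(W)\asymp e^{-(\ell-1)q/m}\quad(W\geq0),\qquad
        \kappa(k\alpha_L+l\alpha_F)\asymp e^{-(\ell-l-k/m)q}\quad(0\leq l<\ell).
    \]
    For \(l\geq\ell\) we have
    \(\exp(-e^{-(l-\ell)q})\leq\kappa(k\alpha_L+l\alpha_F)\leq1\). The product of
    these last factors is \(\asymp1\), and their product over
    \(l\geq\lfloor\sqrt K/2\rfloor\) tends to one. Multiplying,
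    \[
        w_k\asymp\exp\left(-\frac{k(\ell-1)q}{m}-\frac{\ell(\ell+1)q}{2}
        +\frac{k\ell q}{m}\right)
        =\exp\left(\frac{kq}{m}-\frac{\ell(\ell+1)q}{2}\right).
    \]
    This gives (iii). As \(\theta/9\geq\ell(\ell+1)\), the quantity
    \(K^\theta w_m^2\) is at least a constant multiple of \(e^{2q}\), which gives
    (ii).
\end{proof}

\section{Robustness of the ceiling}
\label{sec:robust}

The examples above use a small mutation rate, strong selection and the Fermi
rule. We now see what remains of the ceiling when each of these is changed.

\subsection{A fixed mutation rate}

Unequal returns rank the players, and the ranking is the same in every state. We
use it to follow the cooperation rates of the groups at the top.

\begin{framed}
\begin{theorem}[Asymptotic ceiling]\label{thm:fixed}
    For the game~\eqref{eq:payoff} with any returns, any contributions
    \(\alpha_i\geq0\) and any \(\tau\in[0,1]\), Fermi imitation dynamics with any
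    choice intensity satisfies
    \[
        p_C\leq\frac12+\frac{2}{\mu}\left(\frac{\log N}{N}\right)^{1/3}.
    \]
\end{theorem}
\end{framed}

\begin{proof}
    Put \(z=(\log N/N)^{1/3}\). We may assume that \(z\leq\frac12\), as the bound
    is trivial otherwise. Order the players so that \(r_1\geq\dots\geq r_N\), and
    define
    \[
        H=zN,\qquad u_k=\frac{a_1+\dots+a_k}{k+H}\quad(1\leq k\leq N),
        \qquad U=\max_ku_k\in[0,1].
    \]

    \noindent\textit{Step 1: removing the costs.}

    Fix a state. Let \(g_{ij}=\phi((r_i-r_j)W/N)\), which is non-decreasing in
    \(i\) and non-increasing in \(j\). Player \(i\) earns at most \(r_iW/N\) as a
    cooperator, and at least \(r_iW/N\) as a defector. Replacing the imitation
    rates in~\eqref{eq:rate} by \(g_{ij}\) can thus only raise the rates of
    switching to cooperation and lower those of switching to defection. Hence
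    \[
        \G a_i\leq\sum_{j=1}^Ng_{ij}(a_j-a_i)+\theta(1-2a_i).
    \]

    \noindent\textit{Step 2: the drift of \(u_k\).}

    Put \(x_i=a_i-U\) and \(X_l=x_1+\dots+x_l\), with \(X_0=0\). For \(l\geq1\) we
    have \(X_l=UH-(l+H)(U-u_l)\), so \(X_l\leq UH\leq H\) for all \(l\geq0\).
    Summation by parts, with \(g_{i,N+1}=0\), gives
    \[
        \sum_{j=1}^Ng_{ij}x_j=\sum_{l=1}^N(g_{il}-g_{i,l+1})X_l\leq H.
    \]
    The row sums \(d_i=\sum_jg_{ij}\) are non-decreasing and at most \(N\). With
    \(d_0=0\), a second summation by parts gives
    \[
        -\sum_{i=1}^kd_ix_i=\sum_{l=0}^{k-1}(d_{l+1}-d_l)(X_l-X_k)
        \leq N(UH-X_k)=N(k+H)(U-u_k).
    \]
    Now sum Step 1 over \(i\leq k\), use \(a_j-a_i=x_j-x_i\), and divide by
    \(k+H\):
    \[
        \G u_k\leq H+N(U-u_k)+\theta(1-2u_k)=H+(N+2\theta)(U-u_k)+\theta(1-2U).
    \]

    \noindent\textit{Step 3: smoothing the maximum.}

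    Let \(t=2z^2N\leq H\), \(\Psi=\frac1t\log\sum_ke^{tu_k}\) and
    \(\omega_k=e^{t(u_k-\Psi)}\). The \(\omega_k\) sum to one and \(U\leq\Psi\), so
    \[
        \sum_k\omega_k(U-u_k)\leq-\frac1t\sum_k\omega_k\log\omega_k
        \leq\frac{\log N}{t}=\frac z2.
    \]
    Suppose that one player switches, changing each \(u_k\) by \(\Delta_k\). Then
    \(|t\Delta_k|\leq1\). Since \(\log x\leq x-1\), and \(e^x\leq1+x+x^2\) for
    \(|x|\leq1\), the change in \(\Psi\) is at most
    \(\sum_k\omega_k(\Delta_k+t\Delta_k^2)\). Each player switches at rate at most
    \(N+2\theta\), and the sum of \(\Delta_k^2\) over the players is
    \(k/(k+H)^2\leq1/(4H)\). As \(t/(4H)=z/2\), Step 2 yields
    \[
        \G\Psi\leq zN+(N+2\theta)z+\theta(1-2U).
    \]
    Taking expectations in the steady state gives
    \(\E[U]\leq\frac12+(N/\theta+1)z\). Finally,
    \(p_C=(1+z)\E[u_N]\leq\E[U]+z\), and
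    \(N/\theta+2\leq N/((N-1)\mu)\leq2/\mu\).
\end{proof}

Let \(P(N,\mu)\) be the supremum of \(p_C\) over \(N\)-player public goods dilemmas
with \(\tau=0\). Letting the contributions tend to zero shows that
\(P(N,\mu)\geq\frac12\). Theorems~\ref{thm:none} and~\ref{thm:fixed} thus give
the exact limit in the two usual regimes of mutation:
\[
    \lim_{N\to\infty}P(N,\mu)=\frac12\quad\text{for fixed }\mu,
    \qquad
    \lim_{N\to\infty}P\Bigl(N,\frac{\theta}{N-1+2\theta}\Bigr)=1
    \quad\text{for fixed }\theta.
\]

\subsection{Weak selection}

A first-order expansion in the choice intensity cannot detect any of our examples.

\begin{theorem}[The ceiling at weak selection]\label{thm:weak}
    For each public goods dilemma and each \(\mu\in(0,\frac12)\), Fermi imitation
    dynamics has \(p_C<\frac12\) for all sufficiently small \(\beta>0\).
\end{theorem}

\begin{proof}
    As \(1-2\phi(x)=\tanh(x/2)\), the identity \(\E[\G\sum_ia_i]=0\) reads
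    \[
        \theta N(2p_C-1)=\E\sum_{i,j}a_i(1-a_j)\tanh\frac{\beta(\pi_i-\pi_j)}{2}.
    \]
    Divide by \(\beta/2\) and let \(\beta\to0\). The right-hand side tends to
    \(\E_0\sum_{i,j}a_i(1-a_j)(\pi_i-\pi_j)\), where \(\E_0\) refers to the steady
    state at \(\beta=0\). That law has full support and is invariant under
    permutations of the players. Pair each term in which \(a_i=1\) and \(a_j=0\)
    with the term in which these two actions are exchanged. The two payoff
    differences add up to
    \((r_i-r_j)(\alpha_i-\alpha_j)/N-\alpha_i-\alpha_j\), which is negative because
    \(|r_i-r_j|<N\).
\end{proof}

\subsection{The Moran process}

In the Moran process of~\cite{ceiling}, a revising player who does not mutate
copies a member of the whole population, chosen in proportion to the fitness
\(f_i=1-\varepsilon+\varepsilon\pi_i\). The selection intensity
\(\varepsilon\in[0,1]\) must keep all fitnesses positive. This process has no
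analogue of Theorem~\ref{thm:escape}.

\begin{theorem}[The Moran ceiling is stable]\label{thm:moran}
    Suppose that all returns in~\eqref{eq:payoff} are positive, and let
    \(R=\max_ir_i/\min_ir_i\). Then the Moran process has
    \(p_C\leq\frac12+\frac{R-1}{8\mu}\).
\end{theorem}

\begin{proof}
    A cooperator has fitness at most \(1-\varepsilon+\varepsilon W\max_ir_i/N\),
    and a defector has fitness at least
    \(1-\varepsilon+\varepsilon W\min_ir_i/N\). The first bound is at most \(R\)
    times the second. If a fraction \(x\) of the population cooperates, the player
    copied is therefore a cooperator with probability at most
    \(Rx/(Rx+1-x)\leq x+(R-1)/4\). In the steady state the revising player
    cooperates after the revision with probability \(p_C\). Hence
    \(p_C\leq\mu+(1-2\mu)\bigl(p_C+(R-1)/4\bigr)\), and the bound follows.
\end{proof}

\section{Conclusion}

The cooperation ceiling cannot be extended from public goods games with a common
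return to all linear public goods dilemmas, even if \(\frac12\) is replaced by any
other constant below one. Three types of player, all using the same Fermi rule,
are enough to sustain almost full cooperation in a large well-mixed population
with mutation of order \(1/N\). The two classical extrinsic dynamics, which share
the ceiling when returns are equal, behave differently nearby. For the Moran
process the bound changes continuously, uniformly in the contributions. For Fermi
imitation an arbitrarily small change in the returns and the endowment weight
removes it.

Several questions remain. We do not know whether almost equal returns suffice at
exactly \(\tau=0\), or whether unequal returns can break the ceiling in a dilemma
with equal contributions. Our constructions keep \(\theta\) fixed as \(N\) grows,
so they do not settle the limit \(\mu\to0\) at fixed \(N\). Finally, the ceiling
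fails for \(\mu\) of order \(1/N\), and holds asymptotically when \(\mu\) is much
larger than \((\log N/N)^{1/3}\). Where it reappears between these two scales is
open.

\end{document}
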